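\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\ks}{\kappa_{\mathrm{stab}}}
\newcommand{\kg}{\kappa_{\mathrm{glob}}}
\DeclareMathOperator{\mmse}{mmse}

\title{\textbf{From Second-Variation Stability to Local Optimality:\\
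A Critical Exponent and an Amplitude Barrier\\ in the Witsenhausen Counterexample}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In Witsenhausen's counterexample, the affine policy passes the
second-variation test at control penalties well below those at which it is
globally optimal. As the prior variance grows, the two thresholds tend to
\(k=2/e\) (Zhu) and \(k=2\) (Lu and Li). We study how much optimality
survives between them, for an isotropic Gaussian prior in any dimension.
Let \(Q_\tau=\mathcal N(0,\tau^2I)\) be the state law of a stationary affine
policy. Strictly between the thresholds, \(Q_\tau\) is a local minimizer for
the \(L^p(Q_\tau)\) norm of the density ratio if \(p>1+\tau^2\), and it is not
one if \(p<1+\tau^2\). At \(p=1+\tau^2\) local optimality has its own explicit
threshold, which tends to \(k=\sqrt2\). We then estimate the radius of
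optimality \(R\), the supremum-norm distance from the affine controller to
the set of cheaper ones. It is at least a universal constant times the
second-variation margin. In dimension two or more, this linear order cannot
be improved uniformly in the variance. As the relative gap \(\delta\) to the
global threshold tends to zero, with \(\tau\) bounded away from zero,
\(R=(2r\sqrt{2\log(1/\delta)}+O(1))/\delta\) uniformly in the dimension,
where \(r=\tau/\sqrt{1+\tau^2}\).
\end{abstract}

\noindent\textbf{Keywords:} Witsenhausen counterexample; local optimality;
second variation; optimal transport; Fisher information.

\smallskip
\noindent\textbf{MSC 2020:} 93E20, 49Q22, 49K40, 94A17.

\vspace{1em}
\hrule

\section{Introduction}

Witsenhausen's counterexample~\cite{W} shows that affine control can be
suboptimal in a linear-quadratic-Gaussian team whose first action also
serves as a signal. Two thresholds in the control penalty \(k\) are now known.
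Zhu~\cite{Z} diagonalized the second variation at the affine policy and found
the penalty \(k_{\mathrm{stab}}\) at which it becomes nonnegative. Lu and
Li~\cite{LL} then found the penalty \(k_\sigma\) at which the affine policy
becomes globally optimal. For prior standard deviation \(\sigma=5\) these are
approximately \(0.735\) and \(1.98\).

Zhu also asked whether stability of the second variation implies
\emph{local} optimality~\cite[\S\S3.6 and~7]{Z}. The global result does not
answer this in the window \(k_{\mathrm{stab}}<k<k_\sigma\). There the affine
policy can be beaten, and the question is how close to it a cheaper policy
can be. We answer it for two kinds of distance, one between state laws and
one between controllers.

\paragraph{Contributions.}
The results concern an isotropic Gaussian prior in dimension \(d\ge1\) and a
stationary affine policy with state law \(Q_\tau=\mathcal N(0,\tau^2I_d)\).
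They use an effective penalty \(\kappa\) and thresholds \(\ks<\kg\), defined
in~\eqref{eq:kappas}. As \(\tau\to\infty\) at fixed \(k\), these three numbers
tend to \(k^2\), \(4/e^2\) and \(4\).
\begin{itemize}
\item \emph{A critical exponent.} The threshold in \(\kappa\) for local
optimality in the \(L^p(Q_\tau)\) norm of the density ratio is \(\kg\) for
\(p<1+\tau^2\) and \(\ks\) for \(p>1+\tau^2\). At \(p=1+\tau^2\) it is
\(\max\{\ks,\kg/2\}\) (Theorem~\ref{thm:exponent}). In particular, when
\(\tau>1\), local optimality fails throughout the window in the norm
\(p=2\) used in~\cite{Z}.
\item \emph{A dimension-free barrier.} If \(\kappa>\ks\), every cheaper
controller is at supremum distance at least \((\kappa-\ks)/40\) from the
affine one. For \(d\ge2\) and \(\sigma\to\infty\), a hexagonal perturbation
attains this order at small margins (Theorem~\ref{thm:radius}(a),(b)).
\item \emph{The sharp growth of the barrier.} As \(\kappa/\kg\uparrow1\), with
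\(\tau\) bounded away from zero, the necessary amplitude diverges. We find
its rate and leading constant, uniformly in \(d\)
(Theorem~\ref{thm:radius}(c)).
\end{itemize}

\paragraph{Organization.}
This section goes on to reduce the problem to an estimate of a Fisher
information. Section~\ref{sec:related} describes earlier work.
Section~\ref{sec:thresholds} constructs the competitors behind the two
thresholds and proves a global inequality with two remainder terms.
Sections~\ref{sec:exponent} and~\ref{sec:radius} state and prove the two
theorems, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Formulation and the Two Thresholds}

Let \(X_0\sim P=\mathcal N(0,\sigma^2I_d)\) and \(N\sim\mathcal N(0,I_d)\) be
independent, and let \(k>0\). A first controller \(f\in L^2(P;\R^d)\) produces
the state \(Y=f(X_0)\). The second controller observes \(Z=Y+N\) and applies
\(\E[Y\mid Z]\). With \(\mmse(Q)=\E|Y-\E[Y\mid Z]|^2\) for \(Y\sim Q\), the costs
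of a controller and of a law \(Q\in\mathcal P_2(\R^d)\) are
\[
J(f)=k^2\E|f(X_0)-X_0|^2+\mmse(f_\#P),\qquad
J(Q)=k^2W_2^2(P,Q)+\mmse(Q).
\]
Thus \(J(f_\#P)\le J(f)\), with equality when \(f\) is an optimal transport map.

Fix any root \(\tau\in(0,\sigma)\) of the stationarity equation
\begin{equation}\label{eq:foc}
k^2(\sigma-\tau)=\frac{\tau}{(1+\tau^2)^2}.
\end{equation}
The corresponding affine policy is \(f_\tau(x)=\tau x/\sigma\), with state law
\(Q_\tau\). Put \(\rho=\sqrt{1+\tau^2}\) and \(r=\tau/\rho\), so that
\(\rho^{-2}=1-r^2\), and define
\begin{equation}\label{eq:kappas}
\kappa=\frac{k^2\sigma}{\tau}=k^2+\frac1{\rho^4},\qquad
\ks=\max_{n\ge1}\frac{n^2r^{2n-2}}{\rho^4},\qquad
\kg=(1+r)^2 .
\end{equation}
For \(d=1\), the condition \(\kappa\ge\ks\) is the Hermite-mode test
of~\cite[\S3.6]{Z}, and \(\kappa\ge\kg\) is the criterion for global
optimality of~\cite[Lemmas~2 and~6]{LL}. Since
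\(nr^{n-1}\le\sum_{j<n}r^j<(1-r)^{-1}\), we always have \(\ks<\kg<4\).

\subsection{Notation and Imported Facts}

We write \(|\cdot|\) for the Euclidean norm, \(\phi_s\) for the density of
\(\mathcal N(0,s^2I_d)\), \(\phi=\phi_1\), and \(\Phi\) for the scalar standard
normal distribution function. Let \(S_th(x)=\E\,h(x+\sqrt t\,N)\). For
\(0\le t\le1\) let \(\nu_t=\mathcal N(0,(\tau^2+t)I_d)\). Then \(\nu_0=Q_\tau\),
and \(\nu:=\nu_1\) is the observation law under the affine policy. We use
three standard facts; see~\cite{B} for the first and~\cite{BGL} for the others.

\begin{fact}[Brenier map]\label{fact:brenier}
For \(Q\in\mathcal P_2(\R^d)\) there is a convex function whose gradient \(T\)
pushes \(Q_\tau\) to \(Q\). On a set of full Lebesgue measure,
\((T(x')-T(x))\cdot(x'-x)\ge0\). A square-integrable gradient of a convex
function is an optimal transport map from a nondegenerate Gaussian law to
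its image.
\end{fact}

\begin{fact}[Hermite decomposition]\label{fact:hermite}
The space \(L^2(\nu_t)\) is the orthogonal sum of its spaces of Hermite
polynomials of degree \(n\ge0\). If \(h\) lies in the \(n\)th space of \(\nu\),
then \(\rho^{-2}z\cdot\nabla h-\Delta h=n\rho^{-2}h\), and the components of
\(\nabla h\) lie in the \((n-1)\)th space. Moreover \(S_{1-t}h\) lies in the
\(n\)th space of \(\nu_t\), and
\[
\|S_{1-t}h\|^2_{L^2(\nu_t)}=\beta_t^{\,n}\|h\|^2_{L^2(\nu)},\qquad
\beta_t:=1-(1-t)/\rho^2 .
\]
If \(u\in L^2(\nu)\) is smooth with components \(u_n\), then
\(\|\nabla u\|^2_{L^2(\nu)}=\sum_nn\rho^{-2}\|u_n\|^2_{L^2(\nu)}\).
\end{fact}

\begin{fact}[Gaussian Poincar\'e inequality]\label{fact:poincare}
For smooth \(h\), \(\operatorname{Var}h(N)\le\E|\nabla h(N)|^2\).
\end{fact}

\subsection{Reduction to a Fisher Information}

Let \(\xi=f_\tau(X_0)\sim Q_\tau\). We describe a controller by its
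\emph{displacement} \(v\), defined by
\[
Y=f(X_0)=\xi+V,\qquad V=v(\xi).
\]
We write \(\|v\|^2=\E|V|^2\) and \(\|v\|_\infty=\operatorname{ess\,sup}|V|\).
The density of \(Z\) with respect to \(\nu\) is
\[
q(z)=\E\,M(Y,z),\qquad
M(y,z)=\frac{\phi(z-y)}{\phi_\rho(z)}
=\rho^d\exp\Bigl(-\frac{|z-y|^2}{2}+\frac{|z|^2}{2\rho^2}\Bigr).
\]
It is smooth and positive, and \(\nabla_zM=(y-r^2z)M\). With \(\ell=\log q\),
this gives
\[
\nabla\ell(Z)=\E[\Gamma\mid Z],\qquad
\Gamma:=Y-r^2Z=\rho^{-2}Y-r^2N=\rho^{-2}Z-N .
\]
The relative Fisher information of the observation is
\[
\I(v):=\E|\nabla\ell(Z)|^2=\int\frac{|\nabla q|^2}{q}\,d\nu .
\]
For any vector field \(G\) with \(\E|G(Z)|^2<\infty\),
\begin{equation}\label{eq:test}
\I(v)\ge2\,\E[G(Z)\cdot\Gamma]-\E|G(Z)|^2 .
\end{equation}
If \(G\) is smooth and its first derivatives have polynomial growth,
integration by parts in \(N\) gives
\begin{equation}\label{eq:ibp}
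\E[G(Z)\cdot\Gamma]=\E\bigl[\rho^{-2}Z\cdot G(Z)-\operatorname{div}G(Z)\bigr].
\end{equation}
For \(d=1\), the next identity is~\cite[Lemma~4]{LL}.

\begin{lemma}[Cost of a displacement]\label{lem:cost}
For every controller, \(J(f)-J(f_\tau)=\kappa\|v\|^2-\I(v)\). If
\(\mathrm{id}+v\) is the Brenier map from \(Q_\tau\) to \(Q\), then
\(\|v\|=W_2(Q,Q_\tau)\) and \(J(Q)-J(Q_\tau)=\kappa\|v\|^2-\I(v)\).
\end{lemma}

\begin{proof}
Since \(Y-\E[Y\mid Z]=\Gamma-\E[\Gamma\mid Z]\), the estimation cost is
\(\E|\Gamma|^2-\I(v)\). Hence
\[
J(f)=\E\bigl[k^2|Y-X_0|^2+\rho^{-4}|Y|^2\bigr]+r^4d-\I(v).
\]
The bracket is a quadratic in \(Y\) with leading coefficient \(\kappa\) and
minimizer \(k^2X_0/\kappa=\xi\), and \(\I(0)=0\). This proves the first claim.
In the second, \(f\) is also the gradient of a convex function, so
\(J(f)=J(Q)\).
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Affine policies in the counterexample.}
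The formulation over laws is due to Wu and Verd\'u~\cite{WV}. Zhu~\cite{Z}
computed the second variation at \(Q_\tau\) and showed that \(Q_\tau\) is not
a local minimizer below the stability threshold. Lu and Li~\cite{LL}
determined the region of global optimality for \(d=1\). Their competitors
move only a remote tail of the prior, so they already rule out local
optimality in \(L^2(P)\) and in \(W_2\) when \(\kappa<\kg\). The tail shift that
we analyze in Lemma~\ref{lem:shift} is the family used in their numerical
study. Etesami and Touri~\cite{ET} give a related construction and survey
recent results on global optimizers. We know of no earlier proof of local
optimality, for an infinite-dimensional neighbourhood, at parameters where
global optimality fails.

\paragraph{Fisher information and transport.}
Bounds on the Fisher information of a smoothed law by a Wasserstein distance
belong to the regularization theory of gradient flows~\cite{AGS}. Chewi,
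Eichinger and Pooladian~\cite{CEP} prove such bounds along the
Ornstein--Uhlenbeck flow and give examples of sharpness up to a constant.
For \(d=1\), the sharp inequality \(\I(v)\le\kg\|v\|^2\), with an entropy
remainder, is~\cite[Lemma~5]{LL}. Lemma~\ref{lem:global} adds a second
remainder, by an entropy comparison in the spirit of the converse of Grover,
Wagner and Sahai~\cite{GWS}. Our main estimates describe how the constant
\(\kg\) improves when the perturbation is constrained.

\paragraph{Borrowed techniques.}
Measuring the neighbourhood in one norm and the growth of the cost in a
weaker one is the two-norm method of optimal control~\cite{I}. We use the
Gaussian cases of Wang's Harnack inequality~\cite{Wang} and of the reverse
logarithmic Sobolev inequality~\cite{BGL}, and rederive both. Bounding the
growth of a Brenier map through monotonicity and tail estimates follows
Colombo and Fathi~\cite{CF}. The three-wave resonance in
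\S\ref{sec:hexagon} is the usual mechanism for hexagonal patterns~\cite{CH}.

\section{The Mechanisms Behind the Two Thresholds}\label{sec:thresholds}

\subsection{Hermite Modes and Small Ripples}

For \(0\le t<1\) define
\(\lambda(t)=\rho^{-4}\max_{n\ge1}n^2\beta_t^{\,n-1}\), so that \(\lambda(0)=\ks\).

\begin{lemma}[Spectral bound]\label{lem:spectral}
Let \(0\le t<1\) and let \(u\in L^2(\nu)\) be smooth. Suppose that
\(\int hu\,d\nu\le B\,\|\nabla S_{1-t}h\|_{L^2(\nu_t)}\) for every polynomial
\(h\). Then \(\|\nabla u\|_{L^2(\nu)}^2\le\lambda(t)B^2\).
\end{lemma}

\begin{proof}
Take \(h=\sum_{n\le m}n\rho^{-2}u_n\). By Fact~\ref{fact:hermite},
\(\int hu\,d\nu=E_m:=\sum_{n\le m}\|\nabla u_n\|^2_{L^2(\nu)}\), and
\[
\|\nabla S_{1-t}h\|^2_{L^2(\nu_t)}
=\sum_{1\le n\le m}n^2\rho^{-4}\beta_t^{\,n-1}\|\nabla u_n\|^2_{L^2(\nu)}
\le\lambda(t)E_m .
\]
Thus \(E_m\le\lambda(t)B^2\). Let \(m\to\infty\).
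\end{proof}

The following is the instability of~\cite[\S3.6]{Z}, in the form we need.

\begin{lemma}[Small ripples]\label{lem:ripple}
If \(\kappa<\ks\), there is \(w\in C_c^\infty(\R^d;\R^d)\) such that
\(\I(\varepsilon w)>\kappa\|\varepsilon w\|^2\) for all small
\(\varepsilon>0\). The density of \((\mathrm{id}+\varepsilon w)_\#Q_\tau\) with
respect to \(Q_\tau\) tends to \(1\) uniformly as \(\varepsilon\to0\).
\end{lemma}

\begin{proof}
Let \(n\) attain the maximum in~\eqref{eq:kappas}, and take \(h\) in the \(n\)th
Hermite space of \(\nu\) with \(\|\nabla h\|_{L^2(\nu)}=1\). The field
\(w_0=n\rho^{-2}\nabla S_1h\) satisfies \(\|w_0\|^2=\ks\). For
\(w\in C_c^\infty\), apply \eqref{eq:test} and~\eqref{eq:ibp} with
\(G=\varepsilon\nabla h\):
\[
\I(\varepsilon w)\ge2\varepsilon n\rho^{-2}\E\,h(Z)-\varepsilon^2\E|\nabla h(Z)|^2
=\varepsilon^2\bigl(2\,\E[w(\xi)\cdot w_0(\xi)]-1\bigr)+O(\varepsilon^3).
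\]
At \(w=w_0/\ks\) the last bracket equals \(1=\ks\|w\|^2>\kappa\|w\|^2\). By
density, it exceeds \(\kappa\|w\|^2\) for some \(w\in C_c^\infty\). For small
\(\varepsilon\), the map \(\mathrm{id}+\varepsilon w\) is a diffeomorphism equal
to the identity outside a fixed compact set. The last claim follows by a
change of variables.
\end{proof}

\subsection{Shifting a Tail}

\begin{lemma}[Tail shift]\label{lem:shift}
Let \(c\in\R\) and \(A>|c|\), and put
\[
b=\frac{r(A-c)}{1-r},\qquad m=(1+r)(A-rc),\qquad v(x)=A\,e_1\one\{x_1>b\}.
\]
\begin{enumerate}
\item[\textup{(i)}] For every \(\eta>0\),
\begin{equation}\label{eq:shift}
\frac{\I(v)}{\|v\|^2}\ge
\frac{m^2\Phi(c-\eta)-m-(m^2+2m)e^{-\eta(1+r)(A-c)}}{A^2}.
\end{equation}
In particular, \(\liminf_{A\to\infty}\I(v)/\|v\|^2\ge\Phi(c)\kg\) for fixed \(c\).
\item[\textup{(ii)}] Fix \(c\), and suppose that \(1\le p<\rho^2\), or that
\(p=\rho^2\) and \(c<0\). As \(A\to\infty\), the density of \(Y\) with respect to
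\(Q_\tau\) tends to \(1\) in \(L^p(Q_\tau)\).
\end{enumerate}
\end{lemma}

\begin{proof}
The parameters satisfy \(b+A=b/r+c=\rho^2m\). Let
\(\varepsilon=\Phi(-b/\tau)\), so that \(\|v\|^2=\varepsilon A^2\).

\emph{(i)} Apply~\eqref{eq:test} with \(G(z)=m\,e_1\one\{z_1>b/r+\eta\}\):
\[
\I(v)\ge\E\bigl[(2m\Gamma_1-m^2)\one\{Z_1>b/r+\eta\}\bigr].
\]
On \(\{\xi_1>b\}\) we have \(Y_1\ge b/r+c\) and \(\Gamma_1\ge m-r^2N_1\). Since
\(\E(N_1)_+\le\frac12\), this event contributes at least
\(\varepsilon(m^2\Phi(c-\eta)-m)\).

On \(\{\xi_1\le b\}\) the pair \((Z_1,\Gamma_1)\) agrees with
\((\xi_1+N_1,\ \xi_1-r^2(\xi_1+N_1))\). The latter two variables are
independent centered Gaussians, with variances \(\rho^2\) and \(r^2\). This
event therefore contributes at least \(-(m^2+2m)\Phi(-b/\tau-\eta/\rho)\).
Now use \(\Phi(-a-s)\le e^{-as}\Phi(-a)\) for \(a,s\ge0\), and
\(b/(\tau\rho)=(1+r)(A-c)\). This proves~\eqref{eq:shift}. For the limit, let
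\(A\to\infty\) and then \(\eta\downarrow0\).

\emph{(ii)} The density \(h(y)\) equals \(1\) for \(y_1\le b\), vanishes for
\(b<y_1\le b+A\), and equals \(\exp((2Ay_1-A^2)/(2\tau^2))\) for \(y_1>b+A\).
Substituting \(y_1=x+A\),
\[
\int|h-1|^p\,dQ_\tau\le\varepsilon+\frac1{\sqrt{2\pi}\,\tau}
\int_b^\infty\exp\Bigl(\frac{(p-1)(x+A)^2-px^2}{2\tau^2}\Bigr)dx .
\]
The exponent is concave in \(x\), with derivative \(((p-1)A-b)/\tau^2\) at
\(x=b\). This derivative is below \(-1\) for large \(A\), because
\[
\lim_{A\to\infty}\frac{(p-1)A}{b}\le\frac{\tau^2(1-r)}{r}=\frac r{1+r}<1 .
\]
So the integral is at most the value of its integrand at \(b\). There the
numerator of the exponent is
\[
(p-1)(b/r+c)^2-pb^2
=\Bigl(\frac p{\rho^2}-1\Bigr)\frac{b^2}{r^2}+(p-1)\Bigl(\frac{2bc}{r}+c^2\Bigr),
\]
which tends to \(-\infty\) in both cases.
\end{proof}

\subsection{A Global Inequality with Two Remainders}

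\begin{lemma}\label{lem:global}
For every \(v\in L^2(Q_\tau;\R^d)\),
\begin{equation}\label{eq:global}
\kg\|v\|^2-\I(v)\ \ge\ 2r(1+r)\,\E\,\ell(Z)
+\frac{1}{1+r}\,\E\bigl|\nabla\ell(Z)-(1+r)V\bigr|^2\ \ge\ 0 .
\end{equation}
\end{lemma}

\begin{proof}
The quantity \(\E\,\ell(Z)\) is a relative entropy, so it is nonnegative. It is
finite because \(\ell(z)\le d\log\rho+|z|^2/(2\rho^2)\). Write \(g=\nabla\ell\)
and \(a=r/(1+r)\). We compare the density \(\pi\) of \((\xi,Z)\) with a second
probability density \(\pi'\):
\[
\pi(x,z)=\phi_\tau(x)\phi(z-x-v(x)),\qquad
\pi'(x,z)=q(z)\phi_\rho(z)\,\phi_r\bigl(x-r^2z-ag(z)\bigr).
\]
We have \(\phi_\tau(x)\phi(z-x)=\phi_\rho(z)\phi_r(x-r^2z)\) and
\(\xi-r^2Z=\Gamma-V\). Hence, with \(g\) evaluated at \(Z\),
\[
\log\frac{\pi}{\pi'}(\xi,Z)
=N\cdot V+\frac{|V|^2}{2}-\ell(Z)
+\frac{a^2|g|^2-2a\,g\cdot(\Gamma-V)}{2r^2}.
\]
The expectation of the left side is nonnegative, and
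\(\E[g\cdot\Gamma]=\I(v)\). Multiplying by \(2r^2/a=2r(1+r)\) gives
\[
r(1+r)\|v\|^2-(2-a)\I(v)+2\,\E[g\cdot V]\ge2r(1+r)\,\E\,\ell(Z).
\]
To conclude, insert
\(2g\cdot V=(1+r)|V|^2+\bigl(|g|^2-|g-(1+r)V|^2\bigr)/(1+r)\) and use
\(2-a-1/(1+r)=1\).
\end{proof}

\section{The Critical Exponent for Local Optimality}\label{sec:exponent}

For an absolutely continuous \(Q\in\mathcal P_2(\R^d)\) and \(1\le p\le\infty\), write
\[
\|Q-Q_\tau\|_p:=\Bigl\|\frac{dQ}{dQ_\tau}-1\Bigr\|_{L^p(Q_\tau)} .
\]

\begin{theorem}[Critical exponent]\label{thm:exponent}
Let \(d\ge1\), let \(\tau\) solve~\eqref{eq:foc}, and define
\[
\kappa_p=\begin{cases}
\kg,&1\le p<1+\tau^2,\\
\max\{\ks,\ \kg/2\},&p=1+\tau^2,\\
\ks,&1+\tau^2<p\le\infty .
\end{cases}
\]
\begin{enumerate}
\item[\textup{(a)}] If \(\kappa>\kappa_p\), there is \(\varepsilon>0\) such that
\[
J(Q)-J(Q_\tau)\ge\tfrac12(\kappa-\kappa_p)\,W_2^2(Q,Q_\tau)
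\qquad\text{whenever }\|Q-Q_\tau\|_p\le\varepsilon .
\]
\item[\textup{(b)}] If \(\kappa<\kappa_p\), then for every \(\varepsilon>0\)
there is a law \(Q\) with \(\|Q-Q_\tau\|_p\le\varepsilon\) and \(J(Q)<J(Q_\tau)\).
\end{enumerate}
\end{theorem}

The proof turns on the boundary \(|Y|=|\xi|/r\). Under the affine policy, the
events \(\{|\xi|>s\}\) and \(\{|Z|>s/r\}\) have the same probability. A displaced
tail state can therefore stand out from the ordinary observations only if
it is observed near or beyond radius \(|\xi|/r\). We first show that all other
displacements are governed by the second variation. We then show that an
\(L^p\) bound limits how far a state can be moved.

\subsection{Second-Order Behaviour under a Growth Constraint}

\begin{proposition}\label{prop:envelope}
Let \(c\in\R\), and let \(\Theta:[0,\infty)\to[0,\infty)\) be locally bounded with
\(\limsup_{s\to\infty}(\Theta(s)-s/r)\le c\). Let \(v_j\) be displacements with
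\(0<\|v_j\|\to0\) and \(|x+v_j(x)|\le\Theta(|x|)\) almost everywhere. Then
\[
\limsup_{j\to\infty}\frac{\I(v_j)}{\|v_j\|^2}\le\max\{\ks,\ \Phi(c)\kg\}.
\]
\end{proposition}

\begin{proof}
Fix \(\eta\in(0,1)\) and put \(\kappa'=\Phi(c+2\eta)\kg+\eta\). We drop the
index \(j\) and write \(W=\|v\|\). Constants \(C\) may depend on
\(d,\tau,\Theta,\eta\), but not on \(j\).

\emph{Step 1: the gain from a state that stands out.} Define
\[
e(x,y)=\E\bigl[\,|\rho^{-2}y-r^2N|^2\,\one\{|y+N|>|x|/r-\eta\}\bigr].
\]
We claim that there is \(L\ge1\) such that
\begin{equation}\label{eq:e}
e(x,y)\le\kappa'|y-x|^2\qquad
\text{if }|x|>L,\quad|y|\le\Theta(|x|),\quad|y-x|>1 .
\end{equation}
Suppose first that \(|y|\le|x|/r-\sqrt{|x|}\). The indicator then forces
\(|N|>\sqrt{|x|}-1\). So \(e(x,y)\to0\) as \(|x|\to\infty\), uniformly in such
\(y\), and eventually \(e(x,y)\le\eta\le\kappa'|y-x|^2\).

Otherwise, for large \(|x|\), we have \(|x|/r-\sqrt{|x|}<|y|\le|x|/r+c+\eta\).
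The indicator now forces \(|y+N|-|y|>-c-2\eta\). As \(|y|\to\infty\), the
variable \(|y+N|-|y|\) converges in law to a standard normal. Hence, uniformly
in such \(y\),
\[
e(x,y)\le\bigl(\Phi(c+2\eta)+o(1)\bigr)\rho^{-4}|y|^2,\qquad
|y-x|\ge(1-r-o(1))|y| .
\]
Since \(\rho^{-4}(1-r)^{-2}=\kg\), this proves~\eqref{eq:e}.

\emph{Step 2: bounds on the kernel.} Let \(\mathcal H=L^2(\nu;\R^{1+d})\), and
let \(\M(y)\in\mathcal H\) be the function
\[
z\longmapsto\bigl(1+|z|,\ y-r^2z\bigr)M(y,z).
\]
Its derivatives in \(y\) of order at most two are bounded by
\(C(1+|y|+|z|)^3M(y,z)\). With \(a=1-1/(2\rho^2)\), completing the square gives
\[
M(y,z)^2\phi_\rho(z)=C\exp\Bigl(\frac{|y|^2}{2\tau^2+1}-a\,|z-y/a|^2\Bigr).
\]
Therefore
\begin{equation}\label{eq:HS}
\|D^i\M(y)\|_{\mathcal H}^2\le C(1+|y|)^6\exp\Bigl(\frac{|y|^2}{2\tau^2+1}\Bigr),
\qquad i=0,1,2 .
\end{equation}
The right side is \(Q_\tau\)-integrable, and it stays so when \(|y|\) is replaced
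by \(|y|+1\).

Next, \(M(y,z)\le\rho^de^{|z|^2/(2\rho^2)}\) and \(\int M(y,z)\,\nu(dz)=1\). For
\(|x|>L\) and \(|y|\le\Theta(|x|)\) it follows that
\begin{equation}\label{eq:cut}
\bigl\|\M(y)\,\one\{|z|\le|x|/r-\eta\}\bigr\|_{\mathcal H}^2
\le C(1+|x|)^2\exp\Bigl(\frac{(|x|-r\eta)^2}{2\tau^2}\Bigr).
\end{equation}
Because \(\eta>0\), this right side is also \(Q_\tau\)-integrable.

\emph{Step 3: linearizing the remaining part.} Let
\[
\chi(z)=\one\{|V|>1,\ |\xi|>L,\ |z|>|\xi|/r-\eta\},
\]
and define the outlying parts
\[
\begin{gathered}
q_{\rm o}(z)=\E[\chi(z)M(Y,z)],\qquad
F_{\rm o}(z)=\E[\chi(z)(Y-r^2z)M(Y,z)],\\
e_{\rm o}(z)=\E[\chi(z)|Y-r^2z|^2M(Y,z)].
\end{gathered}
\]
Put \(w=v\one\{|v|\le1\}\). The Cauchy--Schwarz inequality, Markov's inequality
and~\eqref{eq:e} give
\begin{equation}\label{eq:out}
|F_{\rm o}|^2\le q_{\rm o}e_{\rm o},\qquad
\int q_{\rm o}\,d\nu\le W^2,\qquad
\int e_{\rm o}\,d\nu\le\kappa'\bigl(W^2-\|w\|^2\bigr).
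\end{equation}
Write \(q=1+u+q_{\rm o}\) and \(\nabla q=F+F_{\rm o}\). Since
\(\E\,M(\xi,z)=1\) for every \(z\),
\[
U:=\bigl((1+|z|)u,\ F\bigr)=\E\bigl[(1-\chi)\M(Y)-\M(\xi)\bigr].
\]
Let \(\Lambda w=\E[D\M(\xi)w(\xi)]\). By~\eqref{eq:HS}, \(\Lambda\) is a
Hilbert--Schmidt operator from \(L^2(Q_\tau;\R^d)\) to \(\mathcal H\). There is
also a function \(\Xi\in L^2(Q_\tau)\), independent of \(j\), such that
\[
\bigl\|(1-\chi)\M(Y)-\M(\xi)-D\M(\xi)w(\xi)\bigr\|_{\mathcal H}
\le\Xi(\xi)\min\{|V|^2,1\}.
\]
For \(|V|\le1\) this is Taylor's formula with~\eqref{eq:HS}. For \(|V|>1\) and
\(|\xi|\le L\) it holds because \(\xi\) and \(Y\) are bounded. For \(|V|>1\) and
\(|\xi|>L\) it follows from \eqref{eq:cut} and~\eqref{eq:HS}. Consequently
\[
\|U-\Lambda w\|_{\mathcal H}
\le W\bigl(\E[\Xi(\xi)^2\min\{|V|^2,1\}]\bigr)^{1/2}=o(W),
\]
by dominated convergence, since \(V\to0\) in probability.

We draw two conclusions. First, the functions \(U/W\) form a relatively
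compact sequence in \(\mathcal H\), so \(|U|^2/W^2\) is uniformly integrable
under \(\nu\). Second, the vector component of \(\Lambda w\) is the gradient of
\(u_w(z)=\E[w(\xi)\cdot\nabla_yM(\xi,z)]\). This function lies in \(L^2(\nu)\)
and satisfies \(\int hu_w\,d\nu=\E[w(\xi)\cdot\nabla S_1h(\xi)]\) for
polynomials \(h\). Lemma~\ref{lem:spectral} with \(t=0\) yields
\begin{equation}\label{eq:F}
\|F\|_{L^2(\nu)}^2\le\ks\|w\|^2+o(W^2).
\end{equation}

\emph{Step 4: splitting the Fisher information.} Let
\(B=\{|u|\le\sqrt W,\ q_{\rm o}\le\sqrt W\}\). Since
\(\|u\|_{L^2(\nu)}=O(W)\) and \(\int q_{\rm o}\,d\nu\le W^2\), we have
\(\nu(B^c)\to0\). Uniform integrability gives
\begin{equation}\label{eq:ui}
\int_{B^c}\bigl((1+|z|)^2u^2+|F|^2\bigr)d\nu=o(W^2).
\end{equation}
We integrate \(|\nabla q|^2/q\) over three regions.

On \(B\) we have \(|q-1|\le2\sqrt W\), and
\(\int_B|F_{\rm o}|^2d\nu\le\kappa'W^{5/2}\) by~\eqref{eq:out}.
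By~\eqref{eq:F}, this region contributes at most \(\ks\|w\|^2+o(W^2)\).

On \(B^c\cap\{q\ge\frac12\}\), the integral of \(|F|^2/q\) is \(o(W^2)\)
by~\eqref{eq:ui}. Also \(|F_{\rm o}|^2/q\le e_{\rm o}\), because
\(q_{\rm o}\le q\). This region contributes at most
\(\kappa'(W^2-\|w\|^2)+o(W^2)\).

On \(B^c\cap\{q<\frac12\}\) we have \(u<-\frac12\). Note that
\(|y-r^2z|\le2\max\{|z|,|y-z|\}\), and that
\(M(y,z)\le\rho^de^{-r^2|y-z|^2/2}\) when \(|y-z|>|z|\). Hence on this region
\[
\frac{|\nabla q|^2}{q}\le\E\bigl[|Y-r^2z|^2M(Y,z)\bigr]
\le4|z|^2q+C\le C(1+|z|)^2u^2 .
\]
Its contribution is \(o(W^2)\) by~\eqref{eq:ui}.

Adding the three bounds gives \(\I(v)\le\max\{\ks,\kappa'\}W^2+o(W^2)\).
Let \(\eta\downarrow0\).
\end{proof}

\subsection{Growth of the Transport Map}

\begin{lemma}\label{lem:growth}
Let \(1<p<\infty\). There is a locally bounded function \(\Theta_p\), depending
only on \(d,\tau,p\), with
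\[
\Theta_p(s)=\sqrt{\frac p{p-1}}\;s+o(1)\qquad(s\to\infty),
\]
such that the Brenier map \(T\) from \(Q_\tau\) to any \(Q\) with
\(\|Q-Q_\tau\|_p\le1\) satisfies \(|T(x)|\le\Theta_p(|x|)\) almost everywhere.
\end{lemma}

\begin{proof}
Take \(x\) in the set where \(T\) is monotone, with \(T(x)\ne0\). Put \(s=|x|\),
\(e=T(x)/|T(x)|\) and \(\varepsilon=(2+s)^{-2}\). Let \(B\) be the ball of points
\(x'=x+\varepsilon(e+\varepsilon\theta)\) with \(|\theta|\le1\). For almost every
\(x'\in B\), monotonicity gives
\[
(1+\varepsilon)|T(x')|\ge T(x')\cdot(e+\varepsilon\theta)
\ge T(x)\cdot(e+\varepsilon\theta)\ge(1-\varepsilon)|T(x)| .
\]
With \(t=\frac{1-\varepsilon}{1+\varepsilon}|T(x)|\), it follows that
\[
Q(|y|\ge t)\ge Q_\tau(B)\ge C^{-1}(2+s)^{-4d}e^{-s^2/(2\tau^2)} .
\]
On the other hand, H\"older's inequality gives
\[
Q(|y|\ge t)\le2\,Q_\tau(|y|\ge t)^{1-1/p}
\le C(2+t)^de^{-(1-1/p)t^2/(2\tau^2)} .
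\]
Thus \((1-1/p)t^2\le s^2+C\log(2+s)+C\log(2+t)\). This implies first that
\(t\le C(2+s)\), and then that \((1-1/p)t^2\le s^2+C\log(2+s)\). We may take
\[
\Theta_p(s)=\frac{1+(2+s)^{-2}}{1-(2+s)^{-2}}
\sqrt{\frac{p}{p-1}\bigl(s^2+C\log(2+s)\bigr)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
\emph{(a)} For \(p<\rho^2\), the claim follows from Lemmas~\ref{lem:cost}
and~\ref{lem:global}. The case \(p=\infty\) follows from any finite
\(p>\rho^2\). So let \(\rho^2\le p<\infty\), and suppose that the inequality
fails for laws \(Q_j\) with \(\|Q_j-Q_\tau\|_p\to0\). Their Brenier
displacements \(v_j\) are nonzero, and by Lemma~\ref{lem:cost},
\begin{equation}\label{eq:contra}
\I(v_j)>\tfrac12(\kappa+\kappa_p)\|v_j\|^2 .
\end{equation}
By H\"older's inequality, \(Q_j\to Q_\tau\) in total variation and the second
moments converge. Hence \(\|v_j\|=W_2(Q_j,Q_\tau)\to0\).

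Apply Proposition~\ref{prop:envelope} with \(\Theta=\Theta_p\). If \(p=\rho^2\),
then \(\sqrt{p/(p-1)}=1/r\) and we may take \(c=0\). If \(p>\rho^2\), then
\(\sqrt{p/(p-1)}<1/r\) and we may let \(c\to-\infty\). In both cases
\(\limsup_j\I(v_j)/\|v_j\|^2\le\kappa_p\), contradicting~\eqref{eq:contra}.

\emph{(b)} If \(\kappa<\ks\), use the displacements of Lemma~\ref{lem:ripple}.
If \(p<\rho^2\) and \(\kappa<\kg\), choose \(c\) with \(\Phi(c)\kg>\kappa\) and use
those of Lemma~\ref{lem:shift} with \(A\) large. If \(p=\rho^2\) and
\(\kappa<\kg/2\), the same choice can be made with \(c<0\). In each case
\(Q=f_\#P\) is arbitrarily close to \(Q_\tau\), and
\(J(Q)\le J(f)<J(f_\tau)=J(Q_\tau)\).
\end{proof}

\begin{example}[The benchmark variance]
Let \(\sigma=5\). By the numerical values in~\cite{Z,ET}, the window
\(\ks<\kappa<\kg\) on the branch \(\tau\approx\sigma\) is approximately
\(0.735<k<1.98\). There \eqref{eq:foc} gives \(4.97<\tau<5\). Throughout the
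window, \(Q_\tau\) is a strict local minimizer in \(L^{26}\) and is not a local
minimizer in \(L^{25}\).
\end{example}

\begin{remark}[Quantizers]
Proposition~\ref{prop:envelope} does not require \(Y\) to have a density. Fix
\(a\in[\tau/\sigma,\rho/\sigma)\) and \(b\ge0\). If \(\kappa>\ks\), it shows that
\(f_\tau\) is a strict \(L^2(P)\)-local minimizer among all controllers with
\(|f(x)|\le a|x|+b\), including the finite-level controllers in that class.
\end{remark}

\section{The Radius of Optimality}\label{sec:radius}

\begin{definition}
The \emph{radius of optimality} of \(f_\tau\) is
\[
R=\inf\{\|f-f_\tau\|_\infty:\ J(f)<J(f_\tau)\}\in[0,\infty].
\]
\end{definition}

By Lemmas~\ref{lem:cost}, \ref{lem:ripple} and~\ref{lem:global}, \(R=0\) for
\(\kappa<\ks\) and \(R=\infty\) for \(\kappa\ge\kg\). By Lemma~\ref{lem:shift},
\(R<\infty\) for \(\kappa<\kg\). The next theorem treats both ends of the window.

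\begin{theorem}[Amplitude barrier]\label{thm:radius}
Let \(\tau\) solve~\eqref{eq:foc}.
\begin{enumerate}
\item[\textup{(a)}] In every dimension, and for every \(f\) with \(f-f_\tau\) bounded,
\[
J(f)-J(f_\tau)\ge\bigl(\kappa-\ks-40\|f-f_\tau\|_\infty\bigr)\|f-f_\tau\|_{L^2(P)}^2 .
\]
In particular, \(R\ge(\kappa-\ks)/40\).
\item[\textup{(b)}] There is a universal \(\varepsilon_0>0\) such that, for fixed
\(d\ge2\) and fixed \(k\) with \(0<k^2-4/e^2\le\varepsilon_0\),
\[
\frac{k^2-4/e^2}{40}\le\liminf_{\sigma\to\infty}R
\le\limsup_{\sigma\to\infty}R\le64\,(k^2-4/e^2).
\]
\item[\textup{(c)}] Put \(\delta=1-\kappa/\kg\). There is a universal constant
\(C\), and for each \(\tau_0>0\) there is \(\delta_0>0\), such that in every
dimension
\[
\Bigl|R-\frac{2r\sqrt{2\log(1/\delta)}}{\delta}\Bigr|\le\frac C\delta
\qquad\text{whenever }\tau\ge\tau_0\text{ and }0<\delta\le\delta_0 .
\]
\end{enumerate}
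\end{theorem}

\subsection{Small Amplitudes}

Part~(a) follows from Lemma~\ref{lem:cost} and the next bound, which assumes
no regularity of \(v\).

\begin{proposition}\label{prop:small}
For every bounded \(v\), \(\ \I(v)\le(\ks+40\|v\|_\infty)\|v\|^2\).
\end{proposition}

\begin{proof}
Let \(A=\|v\|_\infty\). For \(A>\frac1{10}\) the claim follows from
Lemma~\ref{lem:global}, since \(\kg<4\). Assume \(0<A\le\frac1{10}\).

\emph{Step 1: a cubic bound at half the noise.} Let \(\tilde q\) be the density
of \(Y+N/\sqrt2\) with respect to \(\nu_{1/2}\), and let
\(\mathcal L=\exp(\sqrt2\,V\cdot N-|V|^2)\). Shifting \(N\) by \(\sqrt2\,V\) shows that
\[
\tilde q(\xi+N/\sqrt2)=\E[\mathcal L\mid\xi+N/\sqrt2].
\]
Put \(\omega=e^{2|V|^2}\). Then \(\E[\mathcal L^i\mid\xi]=\omega^{i(i-1)/2}\), so
\[
\E[(\mathcal L-1)^2\mid\xi]=\omega-1,\qquad
\E[(\mathcal L-1)^4\mid\xi]=(\omega-1)^2(\omega^4+2\omega^3+3\omega^2-3).
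\]
For \(|V|\le\frac1{10}\) we have \(\omega-1\le2.03|V|^2\), and the last factor is
at most \(3.4\). By the Cauchy--Schwarz inequality,
\(\E[|\mathcal L-1|^3\mid\xi]\le5.5|V|^3\). Jensen's inequality now gives
\begin{equation}\label{eq:cubic}
\int|\tilde q-1|^3\,d\nu_{1/2}\le5.5\,A\|v\|^2 .
\end{equation}

\emph{Step 2: removing the denominator.} Let \(\alpha=\beta_{1/2}\) and
\(s^2=\alpha/2\), and define \(\Pi h(z)=\E\,h(\alpha z+sN)\). Gaussian
conditioning gives \(q=\Pi\tilde q\) and \(\int\Pi h\,d\nu=\int h\,d\nu_{1/2}\).
In particular \(q\in L^3(\nu)\).

Fix \(z\), and consider the law with density \(\tilde q(\alpha z+s\,\cdot)/q(z)\)
with respect to \(\mathcal N(0,I_d)\). Its mean is
\(m=(s/\alpha)\nabla q(z)/q(z)\). Its relative entropy with respect to
\(\mathcal N(m,I_d)\) is nonnegative, so its relative entropy with respect to
\(\mathcal N(0,I_d)\) is at least \(|m|^2/2\). Therefore
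\[
\frac{|\nabla q|^2}{q}\le4\alpha\bigl(\Pi(\tilde q\log\tilde q)-q\log q\bigr)
\le4\,\Pi\bigl((\tilde q-1)^2\bigr),
\]
where the last step uses \(0\le x\log x-x+1\le(x-1)^2\) and \(\alpha\le1\).
Also \(1/q\le1+|q-1|/q\) and \(|q-1|\le\Pi|\tilde q-1|\). By H\"older's
inequality and~\eqref{eq:cubic},
\[
\I(v)\le\|\nabla q\|^2_{L^2(\nu)}+4\int\Pi\bigl(|\tilde q-1|^3\bigr)d\nu
\le\|\nabla q\|^2_{L^2(\nu)}+22A\|v\|^2 .
\]

\emph{Step 3: the quadratic term.} For \(0<t<1\), a Gaussian shift and the
Cauchy--Schwarz inequality give the Harnack inequality
\(|S_tF(x+y)|^2\le e^{|y|^2/t}S_t(|F|^2)(x)\). For a polynomial \(h\), apply it
to \(F=\nabla S_{1-t}h\):
\[
\int h\,(q-1)\,d\nu=\int_0^1\E\bigl[V\cdot S_tF(\xi+\theta V)\bigr]d\theta
\le e^{A^2/(2t)}\|v\|\,\|F\|_{L^2(\nu_t)} .
\]
Lemma~\ref{lem:spectral} with \(t=A\) gives
\(\|\nabla q\|^2_{L^2(\nu)}\le e^A\lambda(A)\|v\|^2\).

It remains to compare \(\lambda(A)\) with \(\ks\). The term \(n=1\) in
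\(\lambda(t)\) is constant. For \(n\ge2\) and \(t\le\frac1{10}\) we have
\(\beta_t\le e^{-0.9/\rho^2}\), so with \(x=n/\rho^2\),
\[
\frac{d}{dt}\,\frac{n^2\beta_t^{\,n-1}}{\rho^4}
\le x^3\beta_t^{\,n-2}\le e^{1.8}x^3e^{-0.9x}\le12 .
\]
Hence \(e^A\lambda(A)\le(1+1.06A)(\ks+12A)\le\ks+18A\), using \(\ks<4\).
Together with Step~2, this proves the claim.
\end{proof}

\subsection{A Hexagonal Competitor}\label{sec:hexagon}

\begin{proof}[Proof of Theorem~\ref{thm:radius}\textup{(b)}]
By~\eqref{eq:foc}, \(\sigma-\tau\le k^{-2}\), so \(\tau\to\infty\) with \(\sigma\).
Then \(\kappa\to k^2\) and \(\ks\to\max_{x>0}x^2e^{-x}=4/e^2\). The lower bound
follows from part~(a).

For the upper bound, take \(\omega_1,\omega_2,\omega_3\) in the first
coordinate plane, each of length \(\sqrt2\), with sum zero. Let
\(H(x)=\sum_j\cos(\omega_j\cdot x)\). Then \(\Delta H=-2H\) and
\(S_1H=e^{-1}H\). Write \(\langle\cdot\rangle\) for the mean over a period
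cell. Direct calculation gives \(\langle H\rangle=0\) and
\(\langle H^2\rangle=\langle H^3\rangle=\frac32\). Integration by parts then gives
\[
\langle|\nabla H|^2\rangle=3,\qquad
\langle\nabla H\cdot\nabla^2H\,\nabla H\rangle
=\langle H|\nabla H|^2\rangle=\tfrac32,\qquad
\langle\nabla H\cdot\nabla S_1(|\nabla H|^2)\rangle=\tfrac3e .
\]
Take \(v=\alpha\nabla H\) with \(\alpha>0\) small. As \(\tau\to\infty\), the
expectation of a continuous periodic function of \(\xi\) tends to its cell
mean. Thus \(\|v\|^2\to3\alpha^2\), and Taylor expansion in \(\alpha\) gives
\[
\E\,H(Z)\to a:=\frac1e\Bigl(3\alpha+\frac34\alpha^2\Bigr)+O(\alpha^3),\qquad
\E|\nabla H(Z)|^2\to b:=3+\frac{3\alpha}{e}+O(\alpha^2),
\]
with universal implied constants. Apply \eqref{eq:test} and~\eqref{eq:ibp}
with \(G=(2a/b)\nabla H\). The term \(\rho^{-2}\E[Z\cdot G(Z)]\) is
\(O(1/\rho)\), so
\[
\liminf_{\sigma\to\infty}\frac{\I(v)}{\|v\|^2}\ge\frac{4a^2}{3\alpha^2b}
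=\frac4{e^2}\Bigl(1+\Bigl(\frac12-\frac1e\Bigr)\alpha+O(\alpha^2)\Bigr).
\]
Choose \(\alpha=15(k^2-4/e^2)\). Since \(4e^{-2}(\frac12-\frac1e)>\frac1{15}\),
the right side exceeds \(k^2\) when \(\varepsilon_0\) is small. The controller
is then cheaper than \(f_\tau\) for all large \(\sigma\), and
\(\|v\|_\infty\le3\sqrt2\,\alpha\le64(k^2-4/e^2)\).
\end{proof}

\subsection{Large Amplitudes}

For bounded \(v\), the two remainders in~\eqref{eq:global} cannot both be
small. If the second is small, then \(\ell\) has slope close to \((1+r)V\)
around \(Y\). The noise then spreads the values of \(\ell(Z)\), which forces
the first remainder up.

\begin{proposition}\label{prop:large}
Let \(A\ge2\), and define \(c_A\ge0\) by \(\Phi(-c_A)=1/A\). If
\(\|v\|_\infty\le A\), then
\[
\I(v)\le\kg\Bigl(1-\frac{2r(c_A-\frac32)}{A}\Bigr)\|v\|^2 .
\]
\end{proposition}

\begin{proof}
Let \(\psi(s)=s-1+e^{-s}\ge0\). Since \(\E\,e^{-\ell(Z)}=1\), we have
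\(\E\,\ell(Z)=\E\,\psi(\ell(Z))\). For \(u\le1\),
\begin{equation}\label{eq:dual}
\sup_s\{us-\psi(s)\}=u+(1-u)\log(1-u)\le u^2 .
\end{equation}
Condition on \(\xi\), write \(\E_\xi\) for the conditional expectation, and put
\[
D^2=\E_\xi|\nabla\ell(Y+N)-(1+r)V|^2,
\]
which is almost surely finite. If \(V\ne0\), let \(e=V/|V|\) and
\(\theta=1-A\one\{e\cdot N<-c_A\}\). Then
\[
\theta\le1,\qquad\E_\xi\theta=0,\qquad\E_\xi\theta^2\le A,\qquad
\E_\xi[\theta\,e\cdot N]\ge c_A .
\]
By Fact~\ref{fact:poincare}, the conditional variance of
\(\ell(Y+N)-(1+r)V\cdot N\) is at most \(D^2\). Hence
\[
\E_\xi[\theta\,\ell(Z)]\ge(1+r)c_A|V|-\sqrt A\,D .
\]
Apply~\eqref{eq:dual} with \(u=|V|\theta/A\le1\):
\[
\E_\xi\psi(\ell(Z))\ge\frac{|V|^2}{A}\bigl((1+r)c_A-1\bigr)-\frac{|V|}{\sqrt A}\,D .
\]
Minimizing a quadratic in \(D\), we obtain
\[
2r(1+r)\,\E_\xi\psi(\ell(Z))+\frac{D^2}{1+r}
\ge\frac{2r\kg|V|^2}{A}\Bigl(c_A-\frac1{1+r}-\frac{r(1+r)}2\Bigr).
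\]
This also holds when \(V=0\). By convexity,
\(\frac1{1+r}+\frac{r(1+r)}2\le\frac32\) on \([0,1]\). Take expectations and
apply Lemma~\ref{lem:global}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}\textup{(c)}]
Let \(\mathcal K(A)=\sup\{\I(v)/\|v\|^2:0<\|v\|_\infty\le A\}\). This function
is nondecreasing, and \(R=\inf\{A:\mathcal K(A)>\kappa\}\) by
Lemma~\ref{lem:cost}.

For large \(A\), apply~\eqref{eq:shift} with \(\eta=1\) and \(c=c_A+1\). Then
\(\Phi(c-\eta)=1-1/A\) and \(m/A=(1+r)(1-rc/A)\le2\), so
\[
\mathcal K(A)\ge\kg\Bigl(1-\frac{2rc_A+C_1}{A}\Bigr)
\]
with \(C_1\) universal. Proposition~\ref{prop:large} gives the matching upper
bound, and \(c_A=\sqrt{2\log A}+o(1)\). Hence there are universal constants
\(A_0,C_0\) such that
\begin{equation}\label{eq:K}
\Bigl|A\Bigl(1-\frac{\mathcal K(A)}{\kg}\Bigr)-2r\sqrt{2\log A}\Bigr|\le C_0
\qquad(A\ge A_0).
\end{equation}
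Put \(A_\pm=\bigl(2r\sqrt{2\log(1/\delta)}\pm(C_0+1)\bigr)/\delta\). As
\(\delta\to0\), uniformly for \(\tau\ge\tau_0\), we have \(A_\pm\to\infty\) and
\(\sqrt{2\log A_\pm}=\sqrt{2\log(1/\delta)}+o(1)\). For small \(\delta\),
\eqref{eq:K} therefore gives
\[
\mathcal K(A_-)<(1-\delta)\kg=\kappa<\mathcal K(A_+),
\]
and so \(A_-\le R\le A_+\).
\end{proof}

\begin{remark}[Consequence for continuation]
Zhu proposes to compute controllers by lowering \(k\) from the affine
regime~\cite[\S4.4]{Z}. When \(\kappa>\ks\), Theorem~\ref{thm:radius}(a) shows
that a path of nonincreasing cost which starts at \(f_\tau\) and is continuous
in the supremum norm must be constant. A continuation built from such
descents stays on the affine branch throughout the window, although that
branch is suboptimal there.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Strict second-variation stability, \(\kappa>\ks\), implies local optimality of
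the affine policy in the supremum norm of the controller, and in \(L^p\) of
the density ratio for \(p>1+\tau^2\). For \(p<1+\tau^2\), local optimality is
equivalent to global optimality. The amplitude needed to beat the affine
policy has a dimension-free lower bound, and it diverges at the global
threshold at the rate given in Theorem~\ref{thm:radius}(c).

Three questions are not settled here.
\begin{itemize}
\item \emph{Equality cases.} For \(p\ge1+\tau^2\), Theorem~\ref{thm:exponent}
does not decide the case \(\kappa=\kappa_p\). Nor do we determine \(R\) at
\(\kappa=\ks\).
\item \emph{The scalar barrier near the stability threshold.} The hexagonal
example needs two dimensions. For \(d=1\) and large \(\sigma\), we do not know
whether the linear lower bound on \(R\) has the right order.
\item \emph{The size of the \(L^p\) neighbourhood.} The proof of
Theorem~\ref{thm:exponent}(a) uses compactness in a fixed dimension. It gives
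no rate for \(\varepsilon\) as \(p\downarrow1+\tau^2\) or as \(d\to\infty\).
\end{itemize}

\end{document}
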